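\documentclass[aps,pra,onecolumn,nofootinbib]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Concentration for qDRIFT by counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The qDRIFT protocol simulates an $n$-qubit Hamiltonian $H=\sum_j h_j$ for time $t$ by multiplying independent random gates. Chen, Huang, Kueng and Tropp proved that a single circuit with order $(n+\log(1/\delta))\,t^2\lambda^2/\epsilon^2$ gates, where $\lambda=\sum_j\|h_j\|$, is within diamond distance $\epsilon$ of the ideal evolution with probability at least $1-\delta$. We give a self-contained proof that fits on one page and uses no martingale, matrix concentration inequality or Schatten-norm inequality. We expand an even power of the error, bound each term by a product of operator norms, and sum with the binomial theorem. The resulting estimate is dimension-free, so it also proves their theorem for a fixed input state. The argument needs independent gates, and its numerical constant is larger than theirs. For adaptively chosen gates we give a separate short proof based on H\"older's inequality for traces.
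\end{abstract}

\maketitle

\section{Introduction}

A quantum computer simulates a physical system by approximating its evolution $U=e^{-itH}$ with a sequence of simple gates. When $H=\sum_{j=1}^L h_j$ is a sum of simple Hermitian terms, product formulas~\cite{lloyd,suzuki} build this sequence from short evolutions under the individual terms. The standard formulas visit every term, so their length grows with $L$. Campbell's qDRIFT protocol~\cite{campbell} samples the terms instead.

\medskip
\noindent\textbf{Algorithm (qDRIFT).}
\begin{itemize}
\item[] \textbf{Inputs:} nonzero terms $h_j$ of total strength $\lambda=\sum_j\|h_j\|$, a time $t>0$, and a gate count $N\ge1$.
\item[] \textbf{For $k=1,\dots,N$, independently:} let $X_k=\lambda h_j/\|h_j\|$ with probability $\|h_j\|/\lambda$, and put $V_k=e^{-i(t/N)X_k}$.
\item[] \textbf{Output:} the circuit $V=V_N\cdots V_1$.
\end{itemize}

Campbell bounded the error of the channel obtained by averaging over all such circuits. Chen, Huang, Kueng and Tropp~\cite{chkt} showed that one sampled circuit is already accurate. Their main theorem states that order $n t^2\lambda^2/\epsilon^2$ gates give error $\epsilon$ on all $n$-qubit inputs at once. Their second theorem removes the factor $n$ when the input is fixed in advance.

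The proofs that we know of rest on substantial matrix analysis. Ref.~\cite{chkt} splits the error into a bias and a fluctuation, writes the fluctuation as a matrix martingale, and applies the matrix Freedman inequality~\cite{oliveira,tropp}. That inequality comes from Lieb's concavity theorem or, in a weaker form, from the Golden--Thompson inequality. Fixed inputs are treated by a second argument. Kathuria, Mukherjee and Srivastava~\cite{kms} use the same martingale for general products, and a recent survey~\cite{survey} still presents the qDRIFT result this way. The shortest alternative known to us is the method of Huang, Niles-Weed, Tropp and Ward~\cite{hntw}. It controls the fluctuation in both settings by a recursion, with uniform smoothness of the Schatten classes~\cite{tj,bcl} as its key input.

We show that these tools are not needed here. Write $|A|=(A^\dagger A)^{1/2}$. For every even integer $q\ge2$, a direct count gives
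\begin{equation}
\big\|\,\E\,|V-U|^q\,\big\|\le\big(6\sqrt q\,\sigma\big)^q,
\qquad\text{where}\quad \sigma=\frac{t\lambda}{\sqrt N}.
\label{eq:moment}
\end{equation}
The count uses only the triangle inequality and $\|AB\|\le\|A\|\|B\|$ to handle the matrices. The trace of $\E|V-U|^q$ then gives the theorem for all inputs, and one diagonal entry gives the theorem for a fixed input.

The ingredients have classical precedents. Expanding an even power and averaging out the variables that occur once is the textbook proof of Khintchine's inequality. Tomczak-Jaegermann~\cite{tj} used even-power expansions for matrices. Henriksen and Ward~\cite{hw} expanded a random product over subsets of its factors, as we do. They then applied Baranyai's theorem and the matrix Bernstein inequality, at the cost of extra logarithms. The weighting that we use to sum the terms is known in number theory as Rankin's trick~\cite{rankin}. The one-gate Taylor estimates are those of Refs.~\cite{campbell,chkt}. Our contribution is the combination that yields~\eqref{eq:moment}, which to our knowledge has not appeared before.

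\paragraph*{\textbf{Roadmap.}}
Section~\ref{sec:results} states the results, and Section~\ref{sec:idea} explains the count. Appendix~\ref{app:main} contains the entire proof of both qDRIFT theorems. Appendix~\ref{app:general} treats adaptive gates and is not needed for qDRIFT.

\section{Main results}\label{sec:results}

Let $\psi$ be a unit vector of the $n\ge1$ qubits together with any reference system, on which $U$ and $V$ act trivially. This includes mixed inputs, by purification. With $\langle O\rangle_\phi=\langle\phi|O|\phi\rangle$, define
\[
\err(\psi)=\max_{\|O\|\le1}\big|\langle O\rangle_{V\psi}-\langle O\rangle_{U\psi}\big|.
\]
This is the trace norm of the difference between the two output states. Its supremum over $\psi$ is the diamond distance $\|\mathcal V-\mathcal U\|_\diamond$ between the channels $\mathcal V(\rho)=V\rho V^\dagger$ and $\mathcal U(\rho)=U\rho U^\dagger$. Throughout, $\epsilon>0$ and $0<\delta<1$ are arbitrary.

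\subsection{Error bound in diamond distance}

The following is Theorem~1 of Ref.~\cite{chkt}, with an explicit constant.

\begin{theorem}[qDRIFT: all inputs]\label{thm:all}
Let $V$ be a qDRIFT circuit for an $n$-qubit Hamiltonian, with
\[
N\ge576\,\big(n+\log_2(4/\delta)\big)\,t^2\lambda^2/\epsilon^2 .
\]
Then $\|\mathcal V-\mathcal U\|_\diamond<\epsilon$ with probability at least $1-\delta$.
\end{theorem}

Since $n\ge1$, the threshold has order $(n+\log(1/\delta))\,t^2\lambda^2/\epsilon^2$ for every $\delta$.

\subsection{Error bound for a fixed input state}

The following is Theorem~2 of Ref.~\cite{chkt}.

\begin{theorem}[qDRIFT: one input]\label{thm:fixed}
Fix $\psi$, and then draw a qDRIFT circuit $V$ with
\[
N\ge576\,\log_2(4/\delta)\,t^2\lambda^2/\epsilon^2 .
\]
Then $\err(\psi)<\epsilon$ with probability at least $1-\delta$.
\end{theorem}

Ref.~\cite{chkt} writes $\log(1/\delta)$ here, which has the same order for $\delta\le1/2$. That form must be read with $\delta$ bounded away from $1$, since it would otherwise permit $N=1$. The bounds on the expected error also follow, for every gate count.

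\begin{corollary}[qDRIFT: expected error]\label{cor:mean}
For every $N\ge1$ and every fixed $\psi$,
\[
\E\,\|\mathcal V-\mathcal U\|_\diamond\le24\sqrt{\frac{(n+1)\,t^2\lambda^2}{N}}
\qquad\text{and}\qquad
\E\,\err(\psi)\le17\sqrt{\frac{t^2\lambda^2}{N}} .
\]
\end{corollary}

\subsection{Extension to adaptive products}

Theorem~3 of Ref.~\cite{chkt} allows each gate to depend on the earlier ones. Our count does not cover that case, but a short induction does. Let $\E_{k-1}$ denote expectation conditional on $V_1,\dots,V_{k-1}$.

\begin{theorem}[Adaptive products]\label{thm:general}
Let $U=U_N\cdots U_1$ be a product of fixed $n$-qubit unitaries, and let $V=V_N\cdots V_1$ be a product of random ones. Suppose that there are constants $a_k,b_k$ with
\[
\|V_k-\E_{k-1}V_k\|\le a_k
\quad\text{and}\quad
\|\E_{k-1}V_k-U_k\|\le b_k
\quad\text{almost surely.}
\]
Put $s=(\sum_ka_k^2)^{1/2}$ and $b=\sum_kb_k$. Then
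\begin{align*}
\|\mathcal V-\mathcal U\|_\diamond&\le2\textstyle\sum_ka_k+2b&&\text{(almost surely)},\\
\E\,\|\mathcal V-\mathcal U\|_\diamond&\le10\sqrt{n+1}\,s+2b&&\text{(all inputs)},\\
\E\,\err(\psi)&\le2s+2b&&\text{(fixed $\psi$)},\\
\|\E\mathcal V-\mathcal U\|_\diamond&\le4b&&\text{(averaged channel)}.
\end{align*}
\end{theorem}

The two middle lines are the concentration bounds of Ref.~\cite{chkt}. The outer lines differ from the statement printed there, which omits $2b$ from the first and has $2b$ in the last. Both changes are necessary. A deterministic but incorrect gate shows this for the first line. For the last, take $N=1$, $U=I$ and $V=e^{\pm i\theta Z}$ with a uniform random sign, where $Z$ is the Pauli matrix. Then $b=1-\cos\theta$, while the averaged channel has error $2\sin^2\theta=2(1+\cos\theta)\,b$ on the input $|+\rangle$. The constant $4$ agrees with the corrected mixing lemma in Ref.~\cite{chkt}.

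\section{Instructive example and proof idea}\label{sec:idea}

\subsection{The second moment without bias}

Write each qDRIFT gate as $V_k=W+Y_k$, where $W=e^{-i(t/N)H}$ is the ideal step. The deviation $Y_k$ has norm at most $2a$, with $a=t\lambda/N$. Multiplying out gives $V-U=\sum_{S\ne\emptyset}T_S$, where $T_S$ is the ordered product with $Y_k$ at the positions $k\in S$ and $W$ elsewhere.

Suppose, for this example only, that $\E Y_k=0$. If $S\ne S'$, then some $Y_k$ occurs just once in $T_S^\dagger T_{S'}$, so this term has mean zero. Therefore
\[
\big\|\,\E\,|V-U|^2\big\|\le\sum_{S\ne\emptyset}(2a)^{2|S|}=(1+4a^2)^N-1 ,
\]
which is about $4Na^2=4\sigma^2$ when $\sigma$ is small. The order of the factors played no role.

\subsection{Proof idea for Theorems~\ref{thm:all} and~\ref{thm:fixed}}

To overcome the dimension $2^n$, we need the moment of order $q\approx n$. Its terms are indexed by $q\times N$ tables of zeros and ones, where row $i$ records which deviations appear in the $i$th factor. Two observations control the sum.
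\begin{enumerate}
\item[i.] \emph{A column with a single one can be averaged.} It contributes $\|\E Y_k\|\le a^2$ instead of $2a$. Thus every nonzero column carries at least two powers of $a$, and the bias needs no separate treatment.
\item[ii.] \emph{No row is zero,} because we subtracted $U$. A table therefore contains at least $q$ ones. For $R\ge1$, we may give each one an extra weight $R$ and divide the total by $R^q$.
\end{enumerate}
After this weighting we can afford to admit zero rows. The sum then factors over the columns, and each column contributes $\exp(O(q^2R^2a^2))$. The resulting bound $R^{-q}\exp(O(q^2R^2\sigma^2))$ gives~\eqref{eq:moment} when $R$ has order $1/(\sqrt q\,\sigma)$.

\section{Discussion and outlook}

The concentration of qDRIFT follows from independence and two bounds on a single gate. The system size enters only at the end, through a trace, which explains the difference between Theorems~\ref{thm:all} and~\ref{thm:fixed}. A count that ignores the order of the factors can reach the correct rate because commuting Hamiltonians already saturate it~\cite{chkt}.

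The simplification has some costs. The constant in Theorem~\ref{thm:all} is about five times the one obtained from the martingale argument, although the theorem in Ref.~\cite{chkt} leaves its constant unspecified. The count also sees only the norms of the deviations. For problems in which a matrix variance is much smaller than these norms suggest, the matrix Freedman inequality remains the stronger tool.

\appendix

\section{Proof of Theorems~\ref{thm:all} and~\ref{thm:fixed} and Corollary~\ref{cor:mean}}\label{app:main}

We use one scalar inequality. For $y\ge0$ and an integer $q\ge1$,
\begin{equation}
\sum_{m\ne1}\binom qm y^m=(1+y)^q-qy\le e^{qy}-qy\le e^{q^2y^2}.
\label{eq:scalar}
\end{equation}
The last step is clear if $qy\ge1$. Otherwise it follows from $e^x-x\le1+x^2$ on $[0,1]$.

\subsection{The moment bound}

\begin{proposition}\label{prop:moment}
Let $V$ be a qDRIFT circuit and $\sigma=t\lambda/\sqrt N$. For every even integer $q\ge2$, we have $\big\|\,\E\,|V-U|^q\big\|\le(6\sqrt q\,\sigma)^q$.
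\end{proposition}

\begin{proof}
Put $R=1/(3\sqrt q\,\sigma)$, so that the claimed bound is $(2/R)^q$. Since $\|V-U\|\le2$, we may assume that $R\ge1$.

Let $a=t\lambda/N$, $W=e^{-i(t/N)H}$ and $Y_k=V_k-W$. We have $\E X_k=H$ and $\|H\|\le\|X_k\|=\lambda$. Apply the bounds $|e^{-ix}-1|\le|x|$ and $|e^{-ix}-1+ix|\le x^2/2$ to the eigenvalues of $(t/N)X_k$ and $(t/N)H$. The linear terms cancel in $\E Y_k$, and we obtain
\begin{equation}
\|Y_k\|\le2a\qquad\text{and}\qquad\|\E Y_k\|\le a^2 .
\label{eq:gate}
\end{equation}

\emph{Expand.} For $S\subseteq\{1,\dots,N\}$, let $T_S$ be the term of $V=(W+Y_N)\cdots(W+Y_1)$ that selects $Y_k$ exactly when $k\in S$. Since $T_\emptyset=W^N=U$,
\[
|V-U|^q=\sum_{S_1,\dots,S_q\ne\emptyset}T_{S_1}^\dagger T_{S_2}\cdots T_{S_{q-1}}^\dagger T_{S_q}.
\]

\emph{Bound each term.} Fix $S_1,\dots,S_q$, and let $m_k$ be the number of these sets that contain $k$. If $m_k=1$, then $Y_k$ or its adjoint occurs once in the term and is independent of all the other factors. Averaging over $Y_k$ therefore replaces it by $\E Y_k$. Do this for every such $k$, and then bound the product by the product of the norms. By~\eqref{eq:gate} and $\|W\|=1$, the expectation of the term has norm at most
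\[
\prod_{k=1}^Nw(m_k),\qquad\text{where}\quad w(1)=a^2\quad\text{and}\quad w(m)=(2a)^m\ \text{ for }m\ne1 .
\]

\emph{Sum.} The sets are nonempty, so $\sum_km_k\ge q$ and hence $1\le R^{-q}\prod_kR^{m_k}$. Insert this factor, and then extend the sum to all $q$-tuples of sets, empty or not. Choosing such a tuple amounts to choosing, separately for each $k$, which of the $q$ sets contain $k$. Thus
\[
\big\|\,\E\,|V-U|^q\big\|
\le R^{-q}\sum_{S_1,\dots,S_q}\ \prod_{k=1}^NR^{m_k}w(m_k)
=R^{-q}\Bigg[\sum_{m=0}^q\binom qmR^mw(m)\Bigg]^N .
\]
By~\eqref{eq:scalar} with $y=2Ra$, and because $qR\ge2$, the bracket is at most
\[
e^{4q^2R^2a^2}+qRa^2\le e^{4q^2R^2a^2+qRa^2}\le e^{9q^2R^2a^2/2}.
\]
Since $Na^2=\sigma^2$, its $N$th power is at most $e^{9q^2R^2\sigma^2/2}=e^{q/2}\le2^q$.
\end{proof}

\subsection{From moments to error bounds}

For unit vectors $u,v$, we have $\langle v|O|v\rangle-\langle u|O|u\rangle=\langle v-u|O|v\rangle+\langle u|O|v-u\rangle$. Hence, for any two unitaries,
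\begin{equation}
\err(\psi)\le2\|(V-U)\psi\|\qquad\text{and}\qquad\|\mathcal V-\mathcal U\|_\diamond\le2\|V-U\| .
\label{eq:convert}
\end{equation}
For even $q\ge2$, we also have
\[
\|V-U\|^q\le\tr|V-U|^q
\qquad\text{and}\qquad
\|(V-U)\psi\|^q\le\langle\psi|\,|V-U|^q\,|\psi\rangle .
\]
The first holds because the left side is an eigenvalue of $|V-U|^q$. The second is Jensen's inequality for $x\mapsto x^{q/2}$ in an eigenbasis of $|V-U|^2$.

To treat both settings together, let $(\eta,\nu)$ be either $(\|\mathcal V-\mathcal U\|_\diamond,\,n)$ or $(\err(\psi),\,0)$. Taking expectations and applying Proposition~\ref{prop:moment} gives
\begin{equation}
\E\,\eta^q\le2^\nu\big(12\sqrt q\,\sigma\big)^q .
\label{eq:eta}
\end{equation}

\begin{proof}[Proof of Theorems~\ref{thm:all} and~\ref{thm:fixed}]
Let $q$ be the least even integer with $q\ge\nu+\log_2(1/\delta)$. Then $2\le q\le\nu+\log_2(4/\delta)$, so the assumption on $N$ gives $12\sqrt q\,\sigma\le\epsilon/2$. By~\eqref{eq:eta} and Markov's inequality, $\Pr[\eta\ge\epsilon]\le2^{\nu-q}\le\delta$.
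\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mean}]
Use $\E\,\eta\le(\E\,\eta^q)^{1/q}$ and~\eqref{eq:eta}. Take the even $q\in\{n,n+1\}$ for the first bound and $q=2$ for the second.
\end{proof}

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

This appendix uses one outside result, H\"older's inequality for traces~\cite[Ch.~2]{simon}.

\begin{fact}\label{fact:holder}
For $d\times d$ matrices $A_1,\dots,A_q$, the normalized trace $\tau=d^{-1}\tr$ satisfies $|\tau(A_1\cdots A_q)|\le\prod_i\tau(|A_i|^q)^{1/q}$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Telescoping gives $V-U=\sum_kU_N\cdots U_{k+1}(V_k-U_k)V_{k-1}\cdots V_1$. Hence $V-U=M_N+B$ with $\|B\|\le b$, where
\[
M_k=\sum_{j\le k}\Delta_j
\qquad\text{and}\qquad
\Delta_k=U_N\cdots U_{k+1}\,(V_k-\E_{k-1}V_k)\,V_{k-1}\cdots V_1 .
\]
Note that $\E_{k-1}\Delta_k=0$ and $\|\Delta_k\|\le a_k$. The almost sure bound now follows from~\eqref{eq:convert}. So does the bound for a fixed input, because orthogonality of the increments gives $\E\|M_N\psi\|^2\le s^2$.

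\emph{All inputs.} We use an even-power expansion in the manner of Ref.~\cite{tj}. If $s=0$, then $M_N=0$, so assume that $s>0$. Let $q\in\{n,n+1\}$ be even, and put $x_k=(\E\,\tau|M_k|^q)^{1/q}$. Expand $|M_{k-1}+\Delta_k|^q$ into $2^q$ products, and let $m$ count the factors $\Delta_k$ or $\Delta_k^\dagger$ in a product. Products with $m=1$ have mean zero. By Fact~\ref{fact:holder} and Jensen's inequality, each other product contributes at most $a_k^mx_{k-1}^{q-m}$. Thus
\[
x_k^q\le\sum_{m\ne1}\binom qm a_k^m\,x_{k-1}^{q-m}.
\]
Define $y_0=\sqrt{2q}\,s$ and $y_k=y_{k-1}\exp(qa_k^2/y_0^2)$. If $x_{k-1}\le y_{k-1}$, then~\eqref{eq:scalar} gives
\[
x_k^q\le y_{k-1}^q\exp\big(q^2a_k^2/y_{k-1}^2\big)\le y_k^q .
\]
Since $x_0=0$, induction yields $x_N\le y_N=\sqrt{2eq}\,s$. Therefore $\E\|M_N\|\le2^{n/q}x_N\le5\sqrt{n+1}\,s$, and~\eqref{eq:convert} gives the claim.

\emph{Averaged channel.} This part is the mixing lemma of Campbell and Hastings~\cite{mixing,hastings}, in the form proved in Ref.~\cite{chkt} and credited there to Allen and Zhao. Put $D=V-U$, so that $\|\E D\|=\|\E B\|\le b$. For any state $\rho$, with a reference system,
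\[
\E\mathcal V(\rho)-\mathcal U(\rho)=(\E D)\rho U^\dagger+U\rho(\E D)^\dagger+\E[D\rho D^\dagger].
\]
The first two terms have trace norm at most $b$ each. The left side is traceless, so the third term has trace at most $2b$. That term is positive semidefinite, so its trace norm is also at most $2b$.
\end{proof}

\end{document}
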